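\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Dense Channel Placement for Noise Recycling under Unimodal Delay Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise Recycling turns correlation between orthogonal channels into rate while keeping their encoders and decoders separate. This raises the question of where the channels should be placed and how power should be divided among them. We answer it for Gaussian noise or fading generated by finitely many independent taps with a unimodal power-delay profile.

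The answer rests on an isoperimetric inequality. Among all sets of frequencies of a given measure, an interval minimizes the log-determinant that measures the entropy of the correlated noise. With two or more taps, intervals are the only minimizers. The inequality also holds for unimodal spectra on the real line. There it implies a weighted form of the recently proved Donoho--Stark conjecture.

We then consider $N$ subcarriers and independent frames, with separable time--frequency correlation whose time factor is arbitrary. For noncoherent Rayleigh fading with energy constraints on each subcarrier and on each symbol, we determine the capacity up to an explicit term that is $O(1/N)$ when the energy per symbol is fixed. Noise Recycling with binary signaling on one fixed block of adjacent subcarriers attains it to the same accuracy. Frequency hopping, power allocation and joint decoding therefore give no gain in the limit. For additive correlated noise, the same block maximizes the Noise Recycling rate up to explicit error terms. Examples show that neither the unimodality assumption nor the finite-$N$ error can simply be dropped.
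\end{abstract}

\section{Introduction}
Orthogonal channels that lie close together in time or frequency tend to see similar noise and similar fading. Cohen, Solomon, Duffy and M\'edard \cite{CSDM} proposed Noise Recycling to exploit this without a joint decoder. One channel is decoded, the disturbance it experienced is recovered, and the result is used to clean the next channel. In their work the channels are given. They close by pointing to two further problems: recycling in wireless channels, where the channel itself is uncertain, and choosing the channels and their powers so as to create correlation. They suggest that this may favor dense placement in orthogonal frequency division multiplexing (OFDM).

For two channels with correlation $\rho$, recycling multiplies the variance on the second by $1-|\rho|^2$, so the most correlated pair should be chosen. For many channels, the product of the variances left after recycling is the determinant of the covariance matrix, whatever the decoding order. The placement problem is thus to minimize a determinant over sets of a given size. Pushing channels together is not a proof strategy, because correlation need not decrease with distance. For a flat delay profile it is a sinc-type function, and moving two clusters closer can increase the determinant.

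Here we prove that dense placement is nevertheless optimal for every unimodal profile, meaning one that first rises and then falls. This class includes the flat, exponential and Gaussian profiles, and no symmetry is required. In its simplest form the result reads as follows. Let $g$ be an integrable unimodal density on $\R$ with Fourier transform $\kappa$, and let $K_E$ be the operator with kernel $\kappa(x-y)$ on a set $E$ of finite measure. Then
\begin{equation}\label{eq:intro}
\det(I+cK_E)\ \ge\ \det(I+cK_{[0,|E|]})\qquad\text{for all }c\ge0 .
\end{equation}
The proof folds a union of arcs onto a single arc with a Blaschke product. Folding moves energy towards a tap of our choice, and this compares one diagonal entry of two inverse matrices, provided the chosen tap is a mode of the profile. We then build the profile in such a way that only modal taps ever change.

The determinant in \eqref{eq:intro} is familiar from noncoherent fading, where it is the penalty for not knowing the channel \cite{Vit,SH,DSBS}. Sethuraman and Hajek \cite{SH} showed that long bursts approach the capacity per unit energy under a peak constraint. That result holds for general spectra, but concerns the limit of infinitely long bursts and does not identify the best set of a given size. Durisi, Schuster, B\"olcskei and Shamai \cite{DSBS} bounded the capacity of doubly selective channels under a peak constraint in time and frequency, or in time alone. Zhang and Laneman \cite{ZL} showed that phase-shift keying with recursive training, which is Noise Recycling applied to fading, approaches the penalized rate at low Signal to Noise Ratio (SNR). Our coding arguments follow these works. What we add is the solution of the optimization over placements.

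The closest mathematical result that we know is due to Abreu and Speckbacher \cite{AS}. They proved the conjecture of Donoho and Stark \cite{DS} that an interval maximizes the largest eigenvalue of $K_E$ when $g$ is flat. Their argument moves the real zeros of one extremal function. Ours is different and applies to profiles that are not flat. A unimodal profile is a mixture of flat ones, but the log-determinant is not additive over mixtures, so this is not a formal extension of the flat case. The tools we combine are classical: subordination and the comparison of coefficient tails go back to Littlewood and Rogosinski \cite{Rog}, and we use the Wold decomposition of an inner function \cite{NF}. Trading several intervals for one interval with several components also appears in the study of free fermions \cite{RT}.

Section~\ref{sec:model} describes the model. In Section~\ref{sec:entropy} we prove the determinant inequality and extend it to continuous profiles, to finitely many subcarriers and to placements that change with time. In Section~\ref{sec:rate} we obtain matching achievable rates and upper bounds for fading, and then treat additive noise.

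\section{System Model}\label{sec:model}
Logarithms are natural, and rates are in nats per OFDM symbol. A frame consists of $n$ symbols, each with $N$ subcarriers. Channel $(t,k)$, with $1\le t\le n$ and $0\le k<N$, is affected by
\[
H_{t,k}=\sum_{\ell=0}^{L-1}h_{t,\ell}\,e^{2\pi\ii\ell k/N}.
\]
The taps are jointly proper Gaussian with mean zero and
\[
\mathbb E\,h_{t,\ell}\overline{h_{t',\ell'}}=\Gamma_{t,t'}\,g_\ell\,\mathbf 1\{\ell=\ell'\}.
\]
Here $g_\ell>0$ and $\sum_\ell g_\ell=1$. The matrix $\Gamma$ is any positive semidefinite matrix with unit diagonal, and its eigenvalues are $\mu_1,\dots,\mu_n$. It may come, for example, from the Gauss--Markov or the Jakes model. The covariance matrix of $H$ is denoted by $K$. Each channel also has independent noise $W_{t,k}\sim\CN(0,1)$. Different frames are independent and identically distributed, and codewords extend over many frames. The receiver knows these statistics, and neither terminal is told the realizations.

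An index $j$ is a \emph{mode} of $g$ if $g_\ell$ is nondecreasing for $\ell\le j$ and nonincreasing for $\ell\ge j$. The profile is \emph{unimodal} if it has a mode. We write $g_{\max}=\max_\ell g_\ell$.

Fix $0<m<N$ and $P>0$, and put $\alpha=m/N$ and $\eps=P/N$. An \emph{allocation} is an array $v_{t,k}\in[0,1]$ with $\sum_kv_{t,k}=m$ for every $t$. It is a \emph{placement} if its entries are $0$ or $1$. The \emph{dense placement} uses subcarriers $0,\dots,m-1$ in every symbol. With $D=\diag(v)$, define
\begin{equation}\label{eq:H}
\cH(v)=\tfrac1n\log\det\big(I+\eps D^{1/2}KD^{1/2}\big).
\end{equation}
For a placement, this is the entropy per symbol that $\sqrt\eps H$ adds to the white noise on the chosen channels.

We also need a continuous version. Let $\T=\R/\mathbb Z$, identified with the unit circle through $z=e^{2\pi\ii\theta}$. For measurable $V:\T\to[0,1]$, let $T(V)$ be the $L\times L$ Toeplitz matrix defined by
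\[
x^*T(V)x=\int_\T V\Big|\sum_\ell x_\ell z^\ell\Big|^2d\theta .
\]
Put $G=\diag(g)$ and $M(V)=G^{1/2}T(V)G^{1/2}$. Throughout, $\chi$ is the indicator of an arc of length $\alpha$. The eigenvalues of $M(\chi)$ do not depend on the position of the arc. Our results are expressed through
\begin{align}
\cH^\star&=\frac1n\sum_{i=1}^n\log\det\big(I+P\mu_iM(\chi)\big),\label{eq:Hstar}\\
\eta&=\frac{2L^2\sqrt{Pg_{\max}}}{N}.\label{eq:eta}
\end{align}

\section{Entropy Reduction with Dense Placement}\label{sec:entropy}
In this section we show that dense placement leaves the least entropy in the correlated noise. The normalization of $g$ plays no role until Section~\ref{sub:grid}.

\subsection{Optimal Placement}
The first lemma replaces a function on several arcs by several functions on one arc. Hats denote Fourier coefficients, and norms are those of $L^2(\T)$.

\begin{lemma}\label{lem:fold}
Let $E\subset\T$ be a finite union of arcs of total length $\alpha\in(0,1)$. For every $p\in L^2(\T)$ there are $q_1,\dots,q_r\in L^2(\T)$ such that:
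\begin{enumerate}
\item $\sum_i\|q_i\|^2=\|p\|^2$ and $\sum_i\int\chi|q_i|^2=\int_E|p|^2$;
\item $\hat q_1(0)=\hat p(0)$;
\item for every integer $k\ge0$,
\begin{align*}
\sum_i\sum_{\ell\ge k}|\hat q_i(\ell)|^2&\le\sum_{\ell\ge k}|\hat p(\ell)|^2,\\
\sum_i\sum_{\ell<-k}|\hat q_i(\ell)|^2&\le\sum_{\ell<-k}|\hat p(\ell)|^2 .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
After merging arcs that touch, let $E$ consist of arcs running counterclockwise from $a_i$ to $b_i$ on the unit circle. For $|z|<1$ put
\[
f_E(z)=\int_E\frac{\zeta+z}{\zeta-z}\,d\theta,\qquad \zeta=e^{2\pi\ii\theta}.
\]
The real part of $f_E$ is the Poisson integral of $\mathbf 1_E$. Integrating the power series term by term gives
\[
F_E(z):=e^{\ii\pi f_E(z)}=e^{\ii\pi\alpha}\prod_i\frac{1-z/b_i}{1-z/a_i}.
\]
Since $\arg F_E=\pi\operatorname{Re}f_E$, this rational function maps the disc into the upper half-plane. On the circle, away from the endpoints, it is negative on $E$ and positive off $E$.

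If $A$ is the arc with indicator $\chi$, then $F_A$ is a M\"obius map of the disc onto the upper half-plane, and $F_A(0)=F_E(0)$. Hence $B=F_A^{-1}\circ F_E$ is a finite Blaschke product with
\[
B(0)=0,\qquad \chi\circ B=\mathbf 1_E\quad\text{almost everywhere}.
\]

Let $\mathsf H^2\subset L^2(\T)$ be the Hardy space. Since $B$ is unimodular on $\T$ and divisible by $z$, for $k\ge0$ we have
\begin{equation}\label{eq:incl}
B^k\mathsf H^2\subset z^k\mathsf H^2,\qquad B^{-k}\mathsf H^2\supset z^{-k}\mathsf H^2 .
\end{equation}
The space $\mathsf H^2\ominus B\mathsf H^2$ has finite dimension and contains the constants. Choose an orthonormal basis $u_1=1,u_2,\dots,u_r$ for it. By \eqref{eq:incl}, the nested spaces $B^k\mathsf H^2$, $k\in\mathbb Z$, have trivial intersection and dense union. Therefore the functions $u_iB^\ell$, $\ell\in\mathbb Z$, form an orthonormal basis of $L^2(\T)$, and those with $\ell\ge k$ span $B^k\mathsf H^2$.

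Define $\hat q_i(\ell)=\langle p,u_iB^\ell\rangle$. The map $p\mapsto(q_1,\dots,q_r)$ is unitary and carries multiplication by $B$ to multiplication by $z$. By the Borel functional calculus it carries multiplication by $\chi\circ B$ to multiplication by $\chi$, which proves 1). Property 2) holds because $u_1=1$. The left sides in 3) are the squared norms of the projections of $p$ onto $B^k\mathsf H^2$ and $(B^{-k}\mathsf H^2)^\perp$, so 3) follows from \eqref{eq:incl}.
\end{proof}

For real $c$, put
\[
Q_V=G^{-1}+cT(V),\quad\text{so that}\quad I+cM(V)=G^{1/2}Q_VG^{1/2}.
\]
When $c>0$, the matrix $Q_V^{-1}$ is the error covariance in estimating the taps from a noisy observation with power density $cV$. The next lemma says that a modal tap is hardest to estimate from an arc.

\begin{lemma}\label{lem:mode}
Let $j$ be a mode of $g$, and let $V:\T\to[0,1]$ be measurable with mean $\alpha\in(0,1)$. If $Q_\chi$ is positive definite, then so is $Q_V$, and
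\[
(Q_V^{-1})_{jj}\le(Q_\chi^{-1})_{jj}.
\]
\end{lemma}

\begin{proof}
Identify a vector with the trigonometric polynomial having those coefficients. Multiplication by $z^{-j}$ preserves moduli, so we may relabel the taps by an integer interval $\Lambda$ with the mode at $0$. With $w_\ell=1/g_\ell$, the quadratic form is
\[
Q_V(p)=\sum_{\ell\in\Lambda}w_\ell|\hat p(\ell)|^2+c\int V|p|^2 .
\]

Suppose first that $V=\mathbf 1_E$ is as in Lemma~\ref{lem:fold}, and let $p$ have its coefficients in $\Lambda$. By 3), so do all the $q_i$. Since $0$ is a mode, $w$ is the constant $w_0$ plus a nonnegative combination of indicators of the sets $\{\ell\ge k\}$, $k\ge1$, and $\{\ell<-k\}$, $k\ge0$. Properties 1) and 3) therefore give
\[
Q_V(p)\ge\sum_iQ_\chi(q_i).
\]
Let $\lambda>0$ be the least eigenvalue of $Q_\chi$. Recall that a positive definite $Q$ satisfies $\min\{Q(p):\hat p(0)=1\}=1/(Q^{-1})_{00}$. Using 1), and then keeping only $q_1$ and using 2), we obtain
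\begin{equation}\label{eq:two}
Q_V(p)\ge\lambda\|p\|^2,\qquad Q_V(p)\ge\frac{|\hat p(0)|^2}{(Q_\chi^{-1})_{00}} .
\end{equation}

For general $V$, divide $\T$ into $J$ equal cells, and in each cell take an arc whose length is the integral of $V$ over that cell. The union $E_J$ has length $\alpha$, and $T(\mathbf 1_{E_J})\to T(V)$ as $J\to\infty$. So \eqref{eq:two} holds for $V$ as well, and it implies both claims.
\end{proof}

Lemma~\ref{lem:mode} says nothing about the other taps. It is still enough to compare the whole determinants, which is our main result.

\begin{theorem}\label{thm:main}
Assume that $g$ is unimodal and that $V:\T\to[0,1]$ is measurable with mean $\alpha\in(0,1)$. Let $c$ be any real number for which $I+cM(\chi)$ is positive definite, which includes all $c\ge0$. Then $I+cM(V)$ is positive definite and
\[
\det\big(I+cM(V)\big)\ \ge\ \det\big(I+cM(\chi)\big).
\]
If $L\ge2$ and $c\ne0$, equality holds if and only if $V$ is almost everywhere the indicator of an arc.
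\end{theorem}
\emph{Proof:} See Appendix~\ref{app:main}.

Some assumption on the shape of $g$ is needed. Take $g=(1,\gamma,1)$, $\alpha=1/2$ and $c>0$, and put $a=1+c/2$ and $b=1/\gamma+c/2$. A half circle gives $\det Q=a^2b-2ac^2/\pi^2$. Two opposite quarter circles give $\det Q=a^2b-bc^2/\pi^2$, which is smaller as soon as $1/\gamma>2+c/2$.

\subsection{Continuous Profiles}
For integrable $g\ge0$ on $\R$, put $\kappa(x)=\int g(\tau)e^{2\pi\ii\tau x}d\tau$. For integrable $V:\R\to[0,1]$, let $K_V$ be the positive trace class operator with kernel $\sqrt{V(x)}\,\kappa(x-y)\sqrt{V(y)}$. Here $g$ may be a delay profile and $x$ a frequency, or $g$ a Doppler spectrum and $x$ a time.

\begin{corollary}\label{cor:line}
Assume that $g$ is nonzero, nondecreasing to the left of some point and nonincreasing to its right. Let $a=\int V>0$, and let $K_a$ be the operator for $\mathbf 1_{[0,a]}$. Then
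\[
\det(I+cK_V)\ge\det(I+cK_a)\quad\text{for all }c>-1/\|K_a\|,
\]
and $\|K_V\|\le\|K_a\|$.
\end{corollary}
\emph{Proof:} See Appendix~\ref{app:line}.

This contains \eqref{eq:intro}. For $V=\mathbf 1_E$, the norm is
\[
\|K_V\|=\sup_f\frac{\int_E|f|^2}{\int|\hat f|^2/g},
\]
the supremum being over nonzero $f$ whose spectrum lies in $\{g>0\}$ and for which the denominator is finite. Thus intervals maximize concentration for every unimodal spectral weight. When $g$ is the indicator of an interval, this is the inequality of \cite[Theorem 1.1]{AS}.

\subsection{Finitely Many Channels and Hopping}\label{sub:grid}
Two steps lead back to the model of Section~\ref{sec:model}. The first separates the symbols of a frame. It is a version of Symanzik's phase-space bound \cite{Sym}, and uses the Golden--Thompson inequality \cite{Gol,Tho}: $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for Hermitian matrices $X,Y$.

\begin{lemma}\label{lem:hop}
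Write $\Gamma=U\diag(\mu)U^*$ with $U$ unitary, and put $S=\Gamma^{1/2}\otimes I_L$. Let $\mathbf B$ be block diagonal with positive semidefinite $L\times L$ blocks $B_1,\dots,B_n$. Then
\[
\log\det(I+S\mathbf BS)\ge\sum_{t,i}|U_{ti}|^2\log\det(I+\mu_iB_t).
\]
Equality holds if all the blocks are equal.
\end{lemma}

\begin{proof}
By continuity we may assume that $\Gamma$ is invertible. Put $\mathbf A=\Gamma^{-1}\otimes I_L$. The left side is $\log\det(\mathbf A+\mathbf B)-\log\det\mathbf A$. By the identity $\log(y/x)=\int_0^\infty(e^{-ux}-e^{-uy})\,du/u$, it equals
\[
\int_0^\infty\big(\tr e^{-u\mathbf A}-\tr e^{-u(\mathbf A+\mathbf B)}\big)\frac{du}u .
\]
By the Golden--Thompson inequality, the expression in parentheses is at least
\[
\tr\big(e^{-u\mathbf A}(I-e^{-u\mathbf B})\big)=\sum_{t,i}|U_{ti}|^2e^{-u/\mu_i}\tr(I-e^{-uB_t}).
\]
Integrating with the same identity gives the inequality. If the blocks are equal, then $\mathbf A$ and $\mathbf B$ commute and there is no loss.
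\end{proof}

The second step replaces subcarriers by cells. For $u\in[0,1]^N$, define $M_N(u)$ by
\[
x^*M_N(u)x=\frac1N\sum_ku_k|p(k/N)|^2,
\]
where $p(\theta)=\sum_\ell\sqrt{g_\ell}\,x_\ell e^{2\pi\ii\ell\theta}$. Let $V_u$ equal $u_k$ on the cell of length $1/N$ centered at $k/N$.

\begin{lemma}\label{lem:grid}
For every $c\ge0$,
\[
0\le\log\frac{\det(I+cM(V_u))}{\det(I+cM_N(u))}\le\frac{2L^2\sqrt{cg_{\max}}}N .
\]
\end{lemma}

\begin{proof}
The matrix $M(V_u)$ is the average of $\Phi_\theta^*M_N(u)\Phi_\theta$ over $|\theta|\le1/(2N)$, where $\Phi_\theta=\diag(e^{2\pi\ii\ell\theta})$. Concavity of $\log\det$ gives the first inequality.

For the second, put $f(\theta)=e^{-\pi\ii(L-1)\theta}p(\theta)$ on $[-\frac1{2N},1-\frac1{2N})$. Then $|f|=|p|$ and $\|f'\|\le\pi L\|p\|\le\pi L\sqrt{g_{\max}}\,\|x\|$. Let $f_N$ equal $f(k/N)$ on the $k$-th cell. Wirtinger's inequality states that $\int_0^a|\phi|^2\le(2a/\pi)^2\int_0^a|\phi'|^2$ when $\phi(0)=0$. Applied on each half cell, it gives
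\[
\|f-f_N\|\le\frac{\|f'\|}{\pi N}\le\frac LN\sqrt{g_{\max}}\,\|x\| .
\]
The two quadratic forms are the squared norms of the pairs $(x,\sqrt{cV_u}f)$ and $(x,\sqrt{cV_u}f_N)$. With $\beta=(L/N)\sqrt{cg_{\max}}$, the triangle inequality yields
\[
I+cM(V_u)\preceq(1+\beta)^2\big(I+cM_N(u)\big).
\]
Take determinants and use $\log(1+\beta)\le\beta$.
\end{proof}

\begin{theorem}\label{thm:grid}
Assume that $g$ is unimodal. For every $\Gamma$ and every allocation $v$,
\[
\cH(\mathrm{dense})\ \le\ \cH^\star\ \le\ \cH(v)+\eta .
\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:grid}.

The error $\eta$ does not depend on the frame length or on $\Gamma$. It cannot be replaced by zero. For $n=1$, $N=L=4$ and $g=(3,2,2,1)/8$, adjacent subcarriers have correlation of modulus $\sqrt2/8$, whereas subcarriers two apart have correlation $2/8$. So on this coarse grid the best pair is not adjacent.

\section{Rate Gain with Noise Recycling}\label{sec:rate}
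Fix a placement $v$, and number its $mn$ channels in any decoding order. Let $\nu_j\in[0,1]$ be the mean squared error of the Linear Least Square Estimator (LLSE) of $H_j$ from the variables $\sqrt\eps H_i+W_i$, $i<j$. The innovation of $\sqrt\eps H_j+W_j$ has variance $1+\eps\nu_j$, so for every order
\begin{equation}\label{eq:chain}
\sum_j\log(1+\eps\nu_j)=n\cH(v).
\end{equation}
We let each channel recycle from all earlier channels. In \cite{CSDM} each channel has a single parent, which can only give a larger error.

\subsection{Achievable Rate under Fading}
The fading channel is
\begin{equation}\label{eq:fading}
Y_{t,k}=H_{t,k}X_{t,k}+W_{t,k},
\end{equation}
subject to the following constraints in every symbol of every frame:
\begin{equation}\label{eq:constraints}
|X_{t,k}|^2\le P/N,\qquad\sum_k|X_{t,k}|^2\le\alpha P .
\end{equation}
We are interested in large $N$ with $P$, $L$ and $\alpha$ fixed. The SNR of a single subcarrier then tends to zero, while the energy in a coherence band is fixed and arbitrary.

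Each chosen channel has its own binary code and sends $\pm\sqrt\eps$. Once a channel is decoded, dividing its output by its input gives a noisy sample of the fading. These samples are recycled to estimate the fading on the next channel, whose decoder treats the estimate as the true gain.

\begin{theorem}\label{thm:ach}
On the dense placement, with separate encoders and decoders and in any decoding order, Noise Recycling achieves every total rate below
\[
\alpha P-\cH^\star-\frac{9\alpha P^2}{2N}.
\]
Each decoder operates on a memoryless coherent Rayleigh channel with binary input, and any code and decoder that are reliable on that channel may be used.
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:ach}.

\subsection{Upper Bound under Fading}
Let $C$ be the capacity of \eqref{eq:fading} under \eqref{eq:constraints}, with joint encoding and joint decoding of all $nN$ channels. The encoder may choose its subcarriers and powers afresh in every symbol, as a function of the message.

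\begin{theorem}\label{thm:upper}
Assume that $g$ is unimodal. Then $C\le\alpha P-\cH^\star+\eta$. Consequently, for fixed $P$, $g$ and $\alpha$, and uniformly in $n$ and $\Gamma$,
\[
C=\alpha P-\frac1n\sum_{i=1}^n\log\det\big(I+P\mu_iM(\chi)\big)+O(1/N),
\]
and Noise Recycling on the dense placement achieves $C$ to within $O(1/N)$.
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:upper}.

Both recycling and placement matter. The divergence bound in Appendix~\ref{app:upper} shows that a channel decoded on its own carries at most $\eps-\log(1+\eps)\le\eps^2/2$. Independent decoding thus gives a total rate of at most $P^2/(2N)$.

To see the effect of placement, take $n=1$ and $g_\ell=1/L$, and write $\mathcal E=\alpha P$. An equally spaced placement, with $m\ge L$ dividing $N$, has $M_N=\alpha G$. By the same bound its capacity is at most $\mathcal E-L\log(1+\mathcal E/L)\le\mathcal E^2/(2L)$. On the other hand, $PM(\chi)$ tends to a rank one matrix as $\alpha\to0$ with $\mathcal E$ fixed. The limiting rate of the dense placement then tends to $\mathcal E-\log(1+\mathcal E)$, whatever the value of $L$. The ratio between the two rates can therefore be arbitrarily large.

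\subsection{Additive Correlated Noise}
We now return to additive noise, as in \cite{CSDM}. The channels of a placement $v$ are used and observed, each with signal power $s>0$:
\[
Y_j=X_j+Z_j,\qquad Z_j=\sqrt\eps H_j+W_j .
\]
Here $P$ is the total energy per symbol of the correlated part of the noise. Decoder $j$ subtracts the LLSE of $Z_j$ from the noise recovered on earlier channels. This leaves Gaussian noise of variance $1+\eps\nu_j$, so the Noise Recycling rate is
\[
R(v)=\frac1n\sum_j\log\Big(1+\frac s{1+\eps\nu_j}\Big).
\]
Let $C(v)$ be the capacity of the same channels with joint encoding and decoding, and with average power $s$ per channel.

\begin{theorem}\label{thm:add}
Assume that $g$ is unimodal. For every placement $v$, and any decoding orders on $v$ and on the dense placement,
\begin{align}
R(v)&\le R(\mathrm{dense})+\frac{\eps\,\cH^\star}{2(1+s)}+\eta,\label{eq:add1}\\
C(v)&\le R(\mathrm{dense})+\frac{\alpha P}{1+s}+\eta .\label{eq:add2}
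\end{align}
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:add}.

Concavity of $\log\det$ gives $\cH^\star\le L\log(1+\alpha P/L)$. For fixed $g$, the error in \eqref{eq:add1} therefore vanishes as $N\to\infty$ in two regimes. In the first, $P$ is fixed and $s$ is arbitrary. In the second, $\eps$ is fixed, so that neighboring channels remain strongly correlated, and $s/\log N\to\infty$. By \eqref{eq:add2}, in the limit $s\to\infty$ even joint coding on another placement gains at most $\eta$.

\section{Conclusion and Discussion}
For unimodal delay profiles, the advantage of dense placement suggested in \cite{CSDM} is an extremal property. An interval minimizes the entropy of the correlated noise at every noise level and for every occupied bandwidth. On a fine grid of subcarriers with separable Rayleigh fading, this determines the capacity, and separate decoders on one fixed block attain it.

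Several cases remain open. The U-shaped Jakes spectrum is allowed for the correlation between symbols, but not as the profile along the axis on which channels are placed. Nonseparable scattering functions are not covered. For fading, our bounds meet only when the SNR of a single subcarrier is small. It would be interesting to know whether dense placement remains optimal when that SNR is fixed.

\appendices

\section{Placement Proof}\label{app:main}
We prove Theorem~\ref{thm:main}. Positive definiteness follows from Lemma~\ref{lem:mode}. For $L=1$ the two determinants are equal, so let $L\ge2$.

For a positive profile $g'$ on the taps $0,\dots,l$, define
\[
\delta(g')=\log\det Q_V-\log\det Q_\chi ,
\]
where both matrices are formed with $g'$. The factor $\det G$ cancels in this difference, so the claim is that $\delta(g)\ge0$. Every profile used below is unimodal and satisfies $g'_\ell\le g_\ell$ on its taps. Its matrix $Q_\chi$ therefore dominates a principal submatrix of the original one and is positive definite. Hence Lemma~\ref{lem:mode} applies throughout. Put $\gamma=\min_\ell g_\ell$.

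\emph{Two taps.} For $g'=(\gamma,\gamma)$ we have
\[
\det Q_V=(1/\gamma+c\alpha)^2-c^2|\hat V(1)|^2 .
\]
For a suitable $\varphi$, $|\hat V(1)|=\int V(\theta)\cos2\pi(\theta-\varphi)\,d\theta$. Among functions with values in $[0,1]$ and mean $\alpha$, this integral is uniquely maximized by the indicator of the arc centered at $\varphi$. Thus $|\hat V(1)|\le|\hat\chi(1)|$, and $\delta(\gamma,\gamma)\ge0$. The inequality is strict if $c\ne0$ and $V$ is not the indicator of an arc.

\emph{Widening.} Append taps of power $\gamma$ one at a time until there are $L$ of them. By Cramer's rule, appending tap $l$ multiplies $\det Q_V$ by $1/(Q_V^{-1})_{ll}$, computed for the enlarged profile. The same holds for $Q_\chi$. The enlarged profile is flat, so $l$ is a mode. By Lemma~\ref{lem:mode}, $\delta$ does not decrease.

\emph{Raising.} For $\gamma\le\tau\le g_{\max}$, put $g^\tau_\ell=\min(g_\ell,\tau)$. This is a continuous path from the flat profile to $g$. The taps that change at level $\tau$ are those with $g_j>\tau$. Since $g$ is unimodal, each of them is a mode of $g^\tau$. Their entries in $G^{-1}$ equal $1/\tau$. So, except at finitely many levels,
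\[
\frac{d}{d\tau}\delta(g^\tau)=\frac1{\tau^2}\sum_{j:\,g_j>\tau}\big[(Q_\chi^{-1})_{jj}-(Q_V^{-1})_{jj}\big]\ge0
\]
by Lemma~\ref{lem:mode}.

It follows that $\delta(g)\ge\delta(\gamma,\gamma)$. This proves the inequality and the necessity of the equality condition. Conversely, rotating an arc conjugates $M(\chi)$ by a diagonal unitary matrix, so every arc gives equality. \hfill$\square$

\section{Continuous Profile Proof}\label{app:line}
We prove Corollary~\ref{cor:line}. Translating $g$ conjugates both operators by a unitary multiplier, so we may assume that its mode is $0$. We use Fredholm's series
\[
\det(I+cK_V)=\sum_{r\ge0}\frac{c^r}{r!}\int_{\R^r}\det[\kappa(x_i-x_j)]\prod_{i=1}^rV(x_i)\,dx .
\]
By Hadamard's inequality, the determinant in the integrand lies between $0$ and $\|g\|_1^r$.

Fix $c>-1/\|K_a\|$, and suppose first that $V$ has bounded support. For small $\sigma>0$, put
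\[
g_\ell=\int_{\ell\sigma}^{(\ell+1)\sigma}g\quad(|\ell|\le\sigma^{-2}),\qquad
\kappa_\sigma(x)=\sum_\ell g_\ell e^{2\pi\ii\ell\sigma x}.
\]
After zero terms are discarded, $(g_\ell)$ is a positive unimodal profile on an integer interval. The kernels $\kappa_\sigma$ are positive semidefinite, are bounded by $\|g\|_1$, and converge to $\kappa$ uniformly on bounded sets.

Once the support of $V$ fits within one period $1/\sigma$, the function $V_\sigma(\theta)=V(\theta/\sigma)$ can be regarded as a function on $\T$ with mean $a\sigma$. The operator formed from $\kappa_\sigma$ and $V$ has the same nonzero eigenvalues as $\sigma^{-1}M(V_\sigma)$. The same is true with $\mathbf 1_{[0,a]}$ in place of $V$. For the interval, the operators converge to $K_a$ in Hilbert--Schmidt norm, so the positivity hypothesis of Theorem~\ref{thm:main} holds for $c/\sigma$ when $\sigma$ is small. Apply that theorem and let $\sigma\to0$, using dominated convergence in the series.

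For general $V$, apply this to $V\mathbf 1_{[-b,b]}$. Its integral $a_b$ increases to $a$, and $\|K_{a_b}\|\le\|K_a\|$, so $c$ remains admissible. Let $b\to\infty$, again by dominated convergence.

Finally, we have shown that $\det(I+cK_V)>0$ for all $c\in(-1/\|K_a\|,0]$. Hence $K_V$ has no eigenvalue above $\|K_a\|$. \hfill$\square$

\section{Finite Grid Proof}\label{app:grid}
We prove Theorem~\ref{thm:grid}. Let $F$ be the $N\times L$ matrix with entries $e^{2\pi\ii\ell k/N}$, so that $K=\Gamma\otimes FGF^*$. Let $v_t$ be the $t$-th row of $v$. Since $XX^*$ and $X^*X$ have the same nonzero eigenvalues, those of $\eps D^{1/2}KD^{1/2}$ are those of
\begin{equation}\label{eq:block}
\mathbf M(v)=P\,S\diag\big(M_N(v_1),\dots,M_N(v_n)\big)S ,
\end{equation}
with $S$ as in Lemma~\ref{lem:hop}. Each step function $V_{v_t}$ has mean $\alpha$. Applying Lemma~\ref{lem:hop}, then Lemma~\ref{lem:grid}, then Theorem~\ref{thm:main}, we obtain
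\begin{align*}
n\cH(v)&\ge\sum_{t,i}|U_{ti}|^2\log\det\big(I+P\mu_iM_N(v_t)\big)\\
&\ge\sum_{t,i}|U_{ti}|^2\Big[\log\det\big(I+P\mu_iM(V_{v_t})\big)-\eta\sqrt{\mu_i}\Big]\\
&\ge n\cH^\star-\eta\sum_i\sqrt{\mu_i}.
\end{align*}
As $\sum_i\mu_i=n$, the last sum is at most $n$.

For the dense placement all rows are equal, so Lemma~\ref{lem:hop} holds with equality. The corresponding step function is the indicator of an arc. The first inequality of Lemma~\ref{lem:grid} then gives $\cH(\mathrm{dense})\le\cH^\star$. \hfill$\square$

\section{Achievability Proof}\label{app:ach}
We prove Theorem~\ref{thm:ach}, following the recursive training idea of \cite{ZL}. The inputs $\pm\sqrt\eps$ on the dense placement satisfy \eqref{eq:constraints}.

Suppose that decoder $j$ is given the true codewords of the earlier channels. With $b_i=X_i/\sqrt\eps\in\{\pm1\}$, it knows
\[
b_iY_i=\sqrt\eps H_i+b_iW_i\qquad(i<j).
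\]
The joint law of these variables and $H$ does not depend on the codewords. The LLSE $\hat H_j$ is $\CN(0,1-\nu_j)$, and
\[
Y_j=\hat H_jX_j+\Xi_j,\qquad\Xi_j=(H_j-\hat H_j)X_j+W_j .
\]
Given the inputs, $\Xi_j$ is $\CN(0,1+\eps\nu_j)$ and is independent of $\hat H_j$. Frames are independent. Decoder $j$ therefore sees a memoryless coherent Rayleigh channel with average SNR
\[
s_j=\frac{\eps(1-\nu_j)}{1+\eps\nu_j}\le\eps .
\]
The first error of the actual receiver is also an error of the assisted decoder for that channel. By the union bound over the $mn$ channels, all rates below the mutual informations $I_j$ of these channels are achievable simultaneously.

For equiprobable inputs $\pm a$ in $\CN(0,1)$ noise, with $\gamma=|a|^2$, the mutual information is $\gamma-D(P_Y\|\CN(0,1))$. The likelihood ratio in this divergence has second moment $\cosh2\gamma$ under $\CN(0,1)$. By Jensen's inequality, the divergence is at most $\log\cosh2\gamma\le2\gamma^2$. Averaging over the exponentially distributed SNR gives $I_j\ge s_j-4s_j^2\ge s_j-4\eps^2$. Moreover,
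\[
s_j=\frac{1+\eps}{1+\eps\nu_j}-1\ge\log\frac{1+\eps}{1+\eps\nu_j}\ge\eps-\frac{\eps^2}2-\log(1+\eps\nu_j).
\]
Summing and using \eqref{eq:chain},
\[
\frac1n\sum_jI_j\ge m\eps-\frac92m\eps^2-\cH(\mathrm{dense}).
\]
Now $m\eps=\alpha P$ and $m\eps^2=\alpha P^2/N$. Also $\cH(\mathrm{dense})\le\cH^\star$ by the last paragraph of Appendix~\ref{app:grid}, which does not use unimodality. \hfill$\square$

\section{Upper Bound Proof}\label{app:upper}
We prove Theorem~\ref{thm:upper} with the divergence bound used in \cite{SH}. The channel is memoryless from frame to frame, so
\[
nC\le\sup_{P_X}I(X;Y)\le\sup_xD(P_{Y|X=x}\|P_{Y|X=0}),
\]
where the inputs satisfy \eqref{eq:constraints}. Given $x$, put $v_{t,k}=|x_{t,k}|^2/\eps$. These numbers lie in $[0,1]$, and each row sums to at most $m$. The output is centered Gaussian with covariance $I+\diag(x)K\diag(x)^*$. With $\mathbf M(v)$ as in \eqref{eq:block}, the divergence therefore equals
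\[
\tr\mathbf M(v)-\log\det\big(I+\mathbf M(v)\big).
\]
Increasing an entry of $v$ increases $\mathbf M(v)$ in the positive semidefinite order, and $\lambda-\log(1+\lambda)$ is increasing for $\lambda\ge0$. We may thus increase $v$ until it is an allocation, without decreasing the divergence. The trace is then $n\alpha P$. By Theorem~\ref{thm:grid}, the log-determinant is at least $n(\cH^\star-\eta)$. This proves the upper bound, and the remaining statements follow from Theorem~\ref{thm:ach}. \hfill$\square$

\section{Additive Noise Proof}\label{app:add}
We prove Theorem~\ref{thm:add}. For $0\le u\le\eps$,
\[
\log\Big(1+\frac s{1+u}\Big)=\log\frac{1+s}{1+u}+\log\Big(1+\frac u{1+s}\Big).
\]
By concavity, the last term is at least $\log(1+u)/(1+s)$. It is at most $u/(1+s)$, and $u\le(1+\eps/2)\log(1+u)$ because $\log(1+u)\ge2u/(2+u)$. Take $u=\eps\nu_j$ and sum with \eqref{eq:chain}. For every placement and order, this gives
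\begin{equation}\label{eq:sandwich}
\frac{s-\eps/2}{1+s}\,\cH(v)\le m\log(1+s)-R(v)\le\frac s{1+s}\,\cH(v).
\end{equation}
In particular, by Theorem~\ref{thm:grid},
\begin{equation}\label{eq:denselow}
R(\mathrm{dense})\ge m\log(1+s)-\frac s{1+s}\,\cH^\star .
\end{equation}
If $s\ge\eps/2$, insert $\cH(v)\ge\cH^\star-\eta$ into the left side of \eqref{eq:sandwich} and compare with \eqref{eq:denselow} to obtain \eqref{eq:add1}. If $s<\eps/2$, then \eqref{eq:add1} follows from \eqref{eq:denselow} and $R(v)\le m\log(1+s)$.

For \eqref{eq:add2}, the outputs have average power at most $1+s+\eps$. The Gaussian maximum entropy bound and Theorem~\ref{thm:grid} give
\begin{align*}
C(v)&\le m\log(1+s+\eps)-\cH(v)\\
&\le m\log(1+s)+\frac{m\eps}{1+s}-\cH^\star+\eta .
\end{align*}
Comparing with \eqref{eq:denselow} and using $m\eps=\alpha P$ completes the proof. \hfill$\square$

\end{document}
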